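# Implied Propagators: Exact Recovery of a Price Impact Model from One Trading Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent liquidates a risky asset using a propagator model and a price predicting signal. An outside observer sees the price and the factors of the signal, but none of her trades. We ask what a single episode tells him about her model. We prove that if the signal has at least two rates of mean reversion, then one path determines her normalised propagator and her risk aversion exactly. The kernel is non-parametric and may be singular, and the price noise is any independent square-integrable martingale. Two rates are necessary: with one rate we construct a continuum of kernels which generate equivalent laws. For a risk-neutral agent whose kernel is completely monotone and bounded by a multiple of $t^{-\alpha}$, we give an inversion formula and show that the minimax $L^2$ error from $n$ observations of one episode is of order $n^{-(1-2\alpha)/(10-4\alpha)}$. The proofs reduce the question to a degenerate inverse problem for a Krein-type system.

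**Mathematics Subject Classification:** 91G80, 93E20, 49N45, 34A55, 62G05

**JEL Classification:** C14, C61, G11

**Keywords:** optimal liquidation, propagator models, predictive signals, inverse optimal control, Krein systems, non-parametric estimation

## 1 Introduction

In a propagator model [4, 9] the price of an asset responds linearly to the present and past trades of a large agent. If she sells at speed $u$, the visible price is
$$S_t=P_t-\lambda u_t-\int_0^tG(t-s)u_s\,ds,\tag{1.1}$$
where $P$ is the unaffected price, $\lambda>0$ measures temporary impact and $G$ is the propagator. For given $\theta=(\lambda,G)$, the optimal liquidation strategy in the presence of a signal was derived by Abi Jaber and Neuman [1].

Neuman and Zhang [18] studied how the agent can learn $\theta$. From $N$ repetitions of a deterministic exploration strategy they estimate $G$, up to logarithms, at rate $N^{-1/6}$ for regular kernels and $N^{-(1-2\alpha)/(6-4\alpha)}$ for kernels with a singularity $t^{-\alpha}$. Between explorations the agent plays the *greedy* strategy, which is optimal for her current model. The data from these episodes are discarded, since they may violate the identifiability condition of the estimator [18, Remark 2.3]. In that work, and in the offline approach of [17], the statistician knows the trades and averages out the noise over many episodes.

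We ask what a greedy episode tells somebody else. *Can an observer who sees only the price and the signal, over one episode, recover the agent's propagator?*

There are reasons to expect that he cannot. The convolution in (1.1) is absolutely continuous along a greedy trajectory, so Brownian noise masks it. Moreover, Cordoni and Lillo [6] showed in a discrete-time model that infinitely many kernels can explain a fully observed optimal schedule. However, $G$ also governs how strongly the agent reacts to news about the signal. This reaction enters the price through $\lambda u_t$, and can be read from the quadratic covariation of price and signal. The observer thus obtains one function of time for each factor of the signal. We call these functions *response curves*.

Our main result, Theorem 2.5, is that two response curves determine the agent's model up to a natural normalisation. If her inventory penalties are known, as in [18], and the running penalty is positive, then one episode gives $\lambda$ and $G$ with no error. Theorem 2.7 shows that one curve is not enough, although it separates the usual parametric kernels. Theorem 2.8 gives matching upper and lower bounds when the episode is sampled at $n$ times.

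These results belong to inverse optimal control, which goes back to Kalman [13]. See [19] for finite-dimensional stochastic linear-quadratic problems and [10] for parametric inference of impact and risk aversion. Cao, Cohen and Szpruch [5] showed that the reward of an entropy-regularised Markov decision problem is identified, up to a constant, by the optimal policies for two discount factors. Our two rates play a similar role, but here the unknown is a memory kernel and the policy is not observed. We know of no earlier exact identification result for a non-parametric propagator from one noisy episode. The proofs have two main ingredients.

**A Krein-type system.** As functions of the remaining time, the response curves solve a differential system with one unknown coefficient. For a risk-neutral agent this is Krein's continuous analogue of the Szegő recursion [15], and the correspondence between kernels and coefficients is classical [3, 7]. Risk aversion destroys the convolution structure, but leaves a displacement structure of the kind used in [12]. We derive the equations that we need in Section 3.

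**Uniqueness from two curves.** Krein's inverse theory starts from a spectral measure. The observer instead has one component of the solution, at two values of the spectral parameter. The resulting equation degenerates at the end of the episode, and possibly at interior times. This degeneracy produces the non-uniqueness for one factor. For two factors we overcome it by combining the first integrals of the system with a maximum principle.

**Organisation of the paper.** Section 2 states the problem and the results. Section 3 derives the differential system and the decomposition of the price. Sections 4, 5 and 6 prove Theorems 2.5, 2.7 and 2.8, respectively.

## 2 Problem formulation and main results

### 2.1 The agent and the observer

Fix $T>0$ and a filtered probability space satisfying the usual conditions. The unaffected price is $P=A+M$, where $A$ is the signal and $M$ is the noise.

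**Assumption 2.1.** There are rates $0<\kappa_1<\dots<\kappa_d$ such that
$$A_t=\sum_{i=1}^d\int_0^tX^i_s\,ds,\qquad dX^i_t=-\kappa_iX^i_t\,dt+dW^i_t .$$
Here $X_0$ is deterministic, $W$ is a continuous square-integrable martingale with $W_0=0$, and $M$ is a square-integrable martingale independent of $W$. Almost surely, the only Lipschitz function $c:[0,T]\to\mathbb R^d$ with $\int_0^\cdot c^\top d[W,W]\equiv0$ is $c=0$.

**Remark 2.2.** The assumption holds for Ornstein–Uhlenbeck factors with a non-singular covariance matrix, which are standard signals [8, 16]. It can also hold with $d=2$ when only a scalar signal is seen. Let $dY=-\kappa Y dt+\sqrt{2\kappa}\,dB$, with $B$ a Brownian motion, and let $\dot A=Y+Y^3$. Then $X^1=4Y$ and $X^2=Y^3-3Y$ are functions of $\dot A$, with rates $\kappa$ and $3\kappa$. The last condition holds because $Y^2$ is Lipschitz on no interval.

The agent holds $Q_t=q-\int_0^tu_s ds$ shares and uses the model $\theta=(\lambda,G)$, with $\lambda>0$. As in [18], her greedy strategy maximises
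$$J^\theta(u)=\mathbb E\Big[\int_0^T\big(P_t-\lambda u_t-(G*u)_t\big)u_t\,dt+Q_TP_T-\phi\int_0^TQ_t^2\,dt-\varrho Q_T^2\Big]$$
over progressively measurable square-integrable $u$. Here $\phi,\varrho\ge0$, and $G*u$ is the convolution in (1.1). The market has its own coefficients $\theta^\star=(\lambda^\star,G^\star)\in(0,\infty)\times L^2(0,T)$, so the visible price is
$$S=P-\lambda^\star u-G^\star*u .$$
The observer knows $T$ and the rates $\kappa_i$, and sees one path of $(S,X)$.

We normalise the agent's model by setting
$$g=\frac{G+2\varrho}{2\lambda},\qquad \nu=\frac\phi\lambda,\qquad k(y,s)=g(|y-s|)+\nu\min(y,s).$$
For $x\in(0,T]$, let $\mathbf D_x$ be the identity plus the integral operator with kernel $k$ on $L^2(0,x)$. The variable $x$ stands for the time that remains until $T$.

**Definition 2.3.** The pair $(g,\nu)$ is *admissible* if $\nu\ge0$, $g\in L^2(0,T)$ is continuous on $(0,T]$, $g(t)=O(t^{-1/2})$ as $t\downarrow0$, and $\mathbf D_T\ge c\,\mathrm{id}$ for some $c>0$.

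The last condition says that $J^\theta$ is strongly concave. The class contains the regular and the singular kernels of [18, Assumption 2.6], whether they are non-negative definite or only nearly so in the sense of [18, Definition 2.14]. The agent's pair is assumed admissible throughout. Her *response curves* are
$$F_i(x)=(\mathbf D_x^{-1}f_i)(x),\qquad f_i(y)=\frac{e^{\kappa_iy}-1}{\kappa_i}.$$
Let $\mathcal H$ be the Sobolev space of functions on $[0,T]$ with a square-integrable derivative.

**Proposition 2.4.** *Under Assumption 2.1,*
$$S_t=M_t+\sum_{i=1}^d\int_0^t\gamma_i\,dW^i+V_t,\qquad \gamma_i(t)=\frac{\lambda^\star}{2\lambda}e^{-\kappa_i(T-t)}F_i(T-t),\tag{2.1}$$
*where $\gamma_i$ is Lipschitz, $V$ is an adapted affine functional of $W$, and $\mathbb E\|V\|_{\mathcal H}^2<\infty$.*

The proof is given in Section 3.2. For negative results we use Gaussian noise, as in the numerical experiments of [18]:
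$$M_t=\sigma(\iota+B_t),\qquad\sigma>0,\tag{2.2}$$
where $B$ is a Brownian motion and $\iota$ is an independent standard normal variable.

### 2.2 Exact recovery from one episode

**Theorem 2.5.** *Suppose that Assumption 2.1 holds with $d\ge2$.*

1. *Two admissible pairs with the same curves $F_1$ and $F_2$ are equal.*
2. *There is a function of the path $(S,X)$, depending only on $T$ and the rates, which almost surely equals $(g,\nu,\lambda^\star/\lambda)$.*
3. *Fix the signal and the noise (2.2). Two choices of $(\theta,\theta^\star,q,\phi,\varrho)$ give equivalent laws of $(S,X)$ if they have the same $(g,\nu,\lambda^\star/\lambda)$, and mutually singular laws otherwise.*

The proof is given in Section 4.

**Remark 2.6.** If $\phi>0$ and $\varrho$ are known, the observer obtains $\lambda=\phi/\nu$, $G=2\lambda g-2\varrho$ and $\lambda^\star$. The kernel he obtains is the one that the agent uses. It is the market's kernel when $\theta=\theta^\star$. If the agent is still learning, he obtains her current estimate, however many episodes it cost her. By part 3, the theorem gives the agent herself no way of finding $G^\star$ exactly.

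With a single factor the conclusion fails.

**Theorem 2.7.** *Suppose that Assumption 2.1 holds with $d=1$.*

1. *Let $(g,0)$ be admissible, with $g$ completely monotone and not zero. For all small $\varepsilon>0$ there are admissible pairs $(g_\varepsilon,0)$ with the same response curve as $(g,0)$. They are distinct from each other and from $(g,0)$, and*
$$|g_\varepsilon(t)-g(t)|\le C\varepsilon e^{-c/\sqrt t}.$$
*Under (2.2), with $\lambda^\star/\lambda$ fixed, all these pairs give equivalent laws of $(S,X)$.*
2. *If admissible pairs $(g,\nu)$ and $(\tilde g,\nu)$ have the same response curve, then $\tilde g-g$ is not asymptotic to a non-zero multiple of a power of $t$ as $t\downarrow0$.*

The proof is given in Section 5. By part 2, for known $\nu$ one factor identifies $g$ among finite sums $\sum_jt^{-\alpha_j}h_j(t)$, with $\alpha_j\in[0,1/2)$ and $h_j$ analytic on $[0,T]$. These include the exponential, power law and truncated power law kernels. The failure in part 1 therefore cannot be seen within those families.

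### 2.3 Discrete observations and the minimax rate

Let $d=2$, let $W$ be a standard planar Brownian motion, and assume (2.2). Let $\phi=0$ and $\theta=\theta^\star$, with $\lambda$ and $q$ fixed. For $\alpha\in[0,1/2)$ and $L>0$, let $\mathcal K_{\alpha,L}$ be the set of $(G,\varrho)$ such that $G$ is completely monotone, $\varrho\ge0$ and $g(t)\le Lt^{-\alpha}$ on $(0,T]$. Define
$$\Omega(x)=(F_2-F_1)^2(x)-2\int_0^x(F_2-F_1)(\kappa_2F_2-\kappa_1F_1).$$

**Theorem 2.8.**

1. *On $\mathcal K_{\alpha,L}$, the kernel $g$ is the unique admissible solution of the Volterra-type equation (3.2) below, with*
$$a=\frac{1}{F_2-F_1}\,\frac{d}{dx}\sqrt\Omega .\tag{2.3}$$
2. *There is $C\ge1$ such that for all large $n$,*
$$C^{-1}n^{-\frac{1-2\alpha}{10-4\alpha}}\le\inf_{\hat g}\sup_{\mathcal K_{\alpha,L}}\mathbb E\|\hat g-g\|_{L^2(0,T)}\le Cn^{-\frac{1-2\alpha}{10-4\alpha}},$$
*where the infimum is over all estimators based on $(S_{jT/n},X_{jT/n})_{0\le j\le n}$.*

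The proof is given in Section 6. The number $n$ counts observations within one episode, and the trades are hidden, so this is a different experiment from that of [18, Theorem 2.10]. We do not address rates for $\phi>0$.

## 3 Analytic description of the greedy strategy

We write $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ for the inner product and norm of $L^2(0,x)$, and $k_s=k(\cdot,s)$. Constants $c,C>0$ may change from line to line. When two pairs are compared, a tilde marks the second, and
$$\delta U=\tilde U-U,\qquad \bar U=\tfrac12(U+\tilde U),\qquad\text{so that}\quad \delta(U_1U_2)=\bar U_1\,\delta U_2+\bar U_2\,\delta U_1.$$

### 3.1 A Krein-type system

For $v\in C^1[0,T]$, the function $v^x=\mathbf D_x^{-1}v$ has the continuous version
$$v^x(y)=v(y)-\langle k_y,v^x\rangle_x .\tag{3.1}$$
We denote its endpoint values by $v^+(x)=v^x(x)$ and $v^-(x)=v^x(0)$. We also define
$$a(x)=g(x)-\Phi_g(x),\qquad \Phi_g(x)=\langle k_0,\mathbf D_x^{-1}k_x\rangle_x .\tag{3.2}$$

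**Lemma 3.1.** *The function $\Phi_g$ is continuous on $[0,T]$, with $\Phi_g(0)=0$. For two admissible pairs with the same $\nu$,*
$$|\delta g(x)-\delta a(x)|+|\delta v^\pm(x)|\le C\|\delta g\|_x,\qquad \|\delta g\|_x\le C\|\delta a\|_x .\tag{3.3}$$
*The constant depends on the kernels only through their $L^2$ norms and the constant in Definition 2.3. In particular, $a$ and $\nu$ determine $g$.*

*Proof.* The truncations of $k_0$ and $k_x$ to $(0,x)$, and of $k$ to $(0,x)^2$, are continuous in $x$ with values in $L^2$. This gives the first claim. For $y\le x$ we have $\|\delta k_y\|_x\le\sqrt2\|\delta g\|_x$, and Young's inequality gives $\|\delta\mathbf D_x\|\le2\sqrt x\|\delta g\|_x$. The first inequality in (3.3) follows from the resolvent identity, and the second from Gronwall's lemma. ∎

Let $\mathbf 1$ be the constant function. Recall that $F_i=f_i^+$, and put
$$p=\mathbf 1^+,\quad p_*=\mathbf 1^-,\quad H_i=f_i^-,\quad m(x)=\int_0^xp^2,\quad z_i(x)=\int_0^xpF_i,\quad Z_i=1-\nu z_i .$$

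**Lemma 3.2.** *We have $\sup_x\|(v^x)'\|_x<\infty$ for $v\in C^1[0,T]$. Moreover,*
$$p'=-\nu mp-ap_*,\qquad p_*'=-ap,\qquad F_i'=\kappa_iF_i+pZ_i-aH_i,\qquad H_i'=-aF_i,\tag{3.4}$$
*with $p(0)=p_*(0)=1$ and $F_i(0)=H_i(0)=0$. The following identities hold:*
$$p_*^2=p^2+\nu m^2,\tag{3.5}$$
$$pF_i-p_*H_i=\kappa_iz_i+mZ_i,\tag{3.6}$$
$$H_iH_j+z_i+z_j-\nu z_iz_j=F_iF_j-(\kappa_i+\kappa_j)\int_0^xF_iF_j .\tag{3.7}$$
*Finally, $p_*>0$, and $F_i$ and $H_i$ have no common zero in $(0,T]$.*

*Proof.* First let $g\in C^1[0,T]$, so that $k$ is Lipschitz and $(\partial_y+\partial_s)k=\nu$. Differentiate (3.1) in $x$ (cf. [7, Lemma 2.1]). Then differentiate it in $y$ and integrate by parts. This gives
$$\partial_xv^x=-v^+\mathbf D_x^{-1}k_x,\qquad (v^x)'=(v')^x-\nu\langle v^x,\mathbf 1\rangle_x\mathbf 1^x+v^+\mathbf D_x^{-1}k_x-v^-\mathbf D_x^{-1}k_0 .$$
The second formula bounds $\|(v^x)'\|_x$. The first gives $\frac{d}{dx}\langle v^x,\mathbf 1\rangle_x=pv^+$. Since $(\mathbf D_x^{-1}k_x)(0)=(\mathbf D_x^{-1}k_0)(x)=a(x)$, we obtain
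$$(v^-)'=-av^+,\qquad (v^+)'=(v')^+-\nu p\int_0^xpv^+-av^- .$$
Taking $v=\mathbf 1$ and $v=f_i$, for which $f_i'=\kappa_if_i+1$, proves (3.4). For general $g$, approximate in $L^2$ by smooth kernels and use (3.3) to pass to the limit in the integrated equations.

By (3.4), the two sides of each of (3.5)–(3.7) have the same derivative, and they agree at $0$. If $\nu>0$, then $p_*>0$ by (3.5) and continuity. If $\nu=0$, then $p=p_*=\exp(-\int_0^xa)$.

Suppose that $F_i(x)=H_i(x)=0$ with $x>0$. Then (3.6) gives $Z_i=-\kappa_iz_i/m$. Since $2z_i-\nu z_i^2=2z_iZ_i+\nu z_i^2$, (3.7) becomes
$$2\kappa_i\Big(\int_0^xF_i^2-\frac{z_i^2}{m}\Big)+\nu z_i^2=0 .$$
By the Cauchy–Schwarz inequality, $F_i$ is a multiple of $p$ on $[0,x]$. The initial values force $F_i=0$ there, which contradicts (3.4). ∎

A subscript $\Delta$ denotes the difference between the two factors, as in $F_\Delta=F_2-F_1$. Combining the three identities (3.7) gives
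$$H_\Delta^2-\nu z_\Delta^2=\Omega .\tag{3.8}$$
By (3.1), $v^+(x)=v(x)+O(\|v\|_x)$. Together with $a=O(x^{-1/2})$ and (3.4), this yields, as $x\downarrow0$,
$$p,p_*=1+O(x^{1/2}),\quad F_i\sim x,\quad F_i'\to1,\quad H_i=O(x^{3/2}),\quad z_i\sim x^2/2,\tag{3.9}$$
$$F_\Delta\sim\kappa_\Delta x^2/2,\quad F_\Delta'\sim\kappa_\Delta x,\quad H_\Delta=O(x^{5/2}),\quad z_\Delta\sim\kappa_\Delta x^3/6 .\tag{3.10}$$
All these functions are $C^1$ on $(0,T]$, and $F_i\in C^1[0,T]$.

**Lemma 3.3.** *Consider two admissible pairs with the same $\nu$, and suppose that $\delta a=0$ on $(0,x_0)$, where $0\le x_0<T$. Put $y(x)=\int_0^x\delta a$ and $y^*(x)=\max_{[0,x]}|y|$. Then $|\delta p|+|\delta H_i|+|\delta z_i|\le Cy^*$, and*
$$\delta p=-\bar p_*\,y+o(y^*)\qquad\text{as }x\downarrow x_0 .$$

*Proof.* The bounded vector $U=(p,p_*,m,F_i,H_i,z_i)$ solves $U'=B_0(U)+aB_1U$, with $B_0$ polynomial and $B_1$ a constant matrix. Integration by parts gives
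$$\delta U(x)=y(x)B_1\bar U(x)+\int_{x_0}^x\big(B_0(\tilde U)-B_0(U)+\bar aB_1\delta U-yB_1\bar U'\big).$$
As $\bar a$ and $\bar U'$ are integrable, Gronwall's lemma gives $|\delta U|\le Cy^*$. The integral is then $o(y^*)$. ∎

The next lemma is a continuous-time relative of the positivity of prediction coefficients for reflection positive sequences [11].

**Lemma 3.4.** *Let $\nu=0$ and let $g$ be completely monotone. Then $0\le a\le g$ and*
$$F_i'\ge c,\qquad F_\Delta\ge c\kappa_\Delta x^2/2,\qquad H_\Delta=-\sqrt\Omega,\qquad\text{with }c=e^{-\|g\|_{L^1(0,T)}}.$$

*Proof.* By Bernstein's theorem and (3.3), it suffices to prove $0\le a\le g$ for finite sums $g(t)=\sum_lc_le^{-\rho_lt}$ with $c_l,\rho_l>0$. On $L^2(\mathbb R)$, the identity plus convolution with $g(|\cdot|)$ has symbol $1+\sum_l2c_l\rho_l/(\rho_l^2+\omega^2)$. As a function of $\omega^2$, this decreases between its poles and has one zero to the left of each pole. Its reciprocal is therefore $1-\sum_ld_l/(s_l+\omega^2)$ with $d_l,s_l>0$. So the inverse operator is $\mathrm{id}-\mathbf j$, where $\mathbf j$ has a non-negative kernel and norm less than one.

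Split $L^2(\mathbb R)$ into $L^2(0,x)$ and its complement. Block inversion gives
$$\mathrm{id}-\mathbf D_x^{-1}=\mathbf j_{11}+\mathbf j_{12}(\mathrm{id}-\mathbf j_{22})^{-1}\mathbf j_{21},$$
which preserves positivity. Its kernel $(\mathbf D_x^{-1}k_s)(y)$ is continuous, hence non-negative. Thus $a\ge0$ and $\Phi_g\ge0$.

By (3.9) and (3.10), $F_i$ and $F_\Delta$ are positive near $0$. As long as they remain so, $H_i$ and $H_\Delta$ are non-positive, and (3.4) gives $F_i'\ge p\ge c$ and $F_\Delta'\ge\kappa_\Delta F_1$. These inequalities therefore hold on all of $[0,T]$. The last claim follows from (3.8). ∎

### 3.2 Proof of Proposition 2.4

We use the first-order condition, as in [2]. Write $\mathbb E_t$ for the conditional expectation and $\check u(y)=u_{T-y}$. Expanding the squares gives
$$J^\theta(u)=\text{const}+\mathbb E\int_0^Tb_tu_t\,dt-\lambda\,\mathbb E\langle\check u,\mathbf D_T\check u\rangle_T,$$
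where $b_t=\mathbb E_t[P_t-P_T]+2q(\varrho+\phi(T-t))$. The unique maximiser is characterised by
$$u_t+\int_0^Tk(T-t,T-s)\,\mathbb E_t[u_s]\,ds=\frac{b_t}{2\lambda}.\tag{3.11}$$
By Assumption 2.1, there is a smooth deterministic $v$ such that
$$\frac{b_t}{2\lambda}=v(T-t)-\frac1{2\lambda}\sum_if_i(T-t)\int_0^te^{-\kappa_i(T-r)}dW^i_r .$$
The solution of (3.11) is
$$u_t=v^T(T-t)-\frac1{2\lambda}\sum_i\int_0^te^{-\kappa_i(T-r)}f_i^{T-r}(T-t)\,dW_r^i .$$
Indeed, after an application of the stochastic Fubini theorem, the coefficients of $dW^i_r$ in (3.11) agree because $\mathbf D_{T-r}f_i^{T-r}=f_i$.

Now write $f_i^{T-r}(T-t)=F_i(T-r)-\int_r^t(f_i^{T-r})'(T-s)\,ds$. Lemma 3.2 and stochastic Fubini give
$$du_t=\mu_t\,dt-\frac1{\lambda^\star}\sum_i\gamma_i(t)\,dW^i_t,\qquad\mathbb E\int_0^T\mu_t^2\,dt<\infty .$$
Also, $G^\star*u$ has derivative $u_0G^\star(t)+\int_0^tG^\star(t-r)\,du_r$. This lies in $L^2(dt\otimes d\mathbb P)$ by Young's inequality and Itô's isometry. Hence (2.1) holds with $V=A-\lambda^\star(u_0+\int_0^\cdot\mu)-G^\star*u$. ∎

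In the setting of Section 2.3 we have $\mathbf D_T\ge\mathrm{id}$. The bound on $V$ and the Lipschitz constants of $F_i$ are then uniform over $\mathcal K_{\alpha,L}$.

## 4 Proof of Theorem 2.5

We first identify $\nu$ from the behaviour of the curves near $x=0$, and then identify $a$ by a continuation argument.

### 4.1 Identification of the risk aversion

**Lemma 4.1.** *Suppose that two admissible pairs have the same curve $F=F_1$, and put $\zeta=\delta z_1$. Then, as $x\downarrow0$,*
$$\zeta=O(x^4),\qquad|\delta H_1|\le C(|\zeta'|+x^3).$$
*If $\delta\nu=0$, then $\zeta=O(x^\ell)$ for every $\ell$.*

*Proof.* We drop the index $1$. Take differences in (3.5)–(3.7) and use (3.9). For small $x$,
$$|\delta p_*|\le C\big(|\delta p|+x|\delta m|+x^2|\delta\nu|\big),$$
$$|\delta H|\le C\big(x|\delta p|+|\delta m|+|\zeta|+x^3|\delta\nu|\big),\qquad|\zeta|\le C\big(x^{3/2}|\delta H|+x^4|\delta\nu|\big).$$
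We have $\zeta'=F\delta p$, so $\zeta=O(x^{5/2})$. Moreover,
$$\delta m=\int_0^x\frac{2\bar p}F\zeta'=\frac{2\bar p}F\zeta-\int_0^x\Big(\frac{2\bar p}F\Big)'\zeta,\qquad\Big(\frac{\bar p}F\Big)'=O(x^{-2}).$$
Setting $E(x)=|\zeta'(x)|+|\zeta(x)|/x+\int_0^x|\zeta(s)|s^{-2}ds$, we obtain
$$|\delta H|\le C\big(E+x^3|\delta\nu|\big),\qquad|\zeta|\le C\big(x^{3/2}E+x^4|\delta\nu|\big).\tag{4.1}$$

Fix $\ell\ge4$, and choose $x_1$ so small that (4.1) holds on $(0,x_1]$ and $C(\ell+2)x_1^{1/2}\le1/2$. For $\epsilon>0$ let $w(x)=x^2(x+\epsilon)^{\ell-2}$. The ratio $|\zeta|/w$ tends to zero at $0$. If it has a positive maximum over $(0,x_1]$ at some $x<x_1$, then
$$|\zeta'(x)|\le\ell|\zeta(x)|/x,\qquad|\zeta(s)|\le|\zeta(x)|s^2/x^2\quad\text{for }s\le x .$$
Hence $E(x)\le(\ell+2)|\zeta(x)|/x$, and (4.1) gives $|\zeta(x)|\le2Cx^4|\delta\nu|$.

If $\ell=4$, or if $\delta\nu=0$, it follows that
$$\sup_{(0,x_1]}|\zeta|/w\le2C|\delta\nu|+|\zeta(x_1)|x_1^{-\ell}.$$
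Letting $\epsilon\downarrow0$ proves the bounds on $\zeta$. The bound on $\delta H$ then follows from (4.1). ∎

**Lemma 4.2.** *Two admissible pairs with the same $F_1$ and $F_2$ have the same $\nu$.*

*Proof.* Suppose that $\delta\nu\ne0$. By (3.8) and (3.10),
$$2\bar H_\Delta\,\delta H_\Delta=\delta(\nu z_\Delta^2)\sim\delta\nu\,\kappa_\Delta^2x^6/36 .$$
As $\bar H_\Delta=O(x^{5/2})$, near $0$ the function $\delta H_\Delta$ has constant sign and $|\delta H_\Delta|\ge cx^{7/2}$.

Let $\xi=F_\Delta/F_1$. By (3.9) and (3.10), $\xi\sim\kappa_\Delta x/2$ and $\xi'>0$ near $0$. By (3.4), $\delta H_1'=\delta H_\Delta'/\xi$, so
$$\delta H_1=\frac{\delta H_\Delta}\xi+\int_0^x\frac{\xi'}{\xi^2}\,\delta H_\Delta .$$
The two terms have the same sign, hence $|\delta H_1|\ge cx^{5/2}$. Lemma 4.1 then gives $|\zeta'|\ge cx^{5/2}$ near $0$. Since $\zeta'$ is continuous, $|\zeta|\ge cx^{7/2}$. This contradicts $\zeta=O(x^4)$. ∎

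### 4.2 Identification of the kernel

**Proposition 4.3.** *Two admissible pairs with the same $\nu$, $F_1$ and $F_2$ have the same $a$.*

*Proof.* Regard $F,H,z,Z$ and $\boldsymbol\kappa=(\kappa_1,\kappa_2)$ as vectors in $\mathbb R^2$. Let $K=\mathrm{diag}(\kappa_1,\kappa_2)$ and $v\wedge w=v_1w_2-v_2w_1$. Note that $Kv\wedge v\ne0$ whenever $v_1v_2\ne0$. Multiplying (3.6) by $\nu$ gives
$$\boldsymbol\kappa=\nu pF-\nu p_*H+KZ-\nu mZ .\tag{4.2}$$

Let $x_0$ be the largest number such that $\delta a=0$ on $(0,x_0)$, and suppose that $x_0<T$. The two solutions of (3.4) agree at $x_0$. In the notation of Lemma 3.3, $y^*>0$ on $(x_0,T]$. Call $x>x_0$ a *record point* if $|y(x)|=y^*(x)$. We shall repeatedly use the following fact.

(R) *A bound $|\delta a|\le Cy^*$ cannot hold at all record points of a right neighbourhood of $x_0$.*

Indeed, $y^*$ is absolutely continuous and is locally constant away from record points. Such a bound would give $(y^*)'\le Cy^*$ almost everywhere, and so $y^*=0$.

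Since $F$ is common to both pairs, (3.4) gives $\bar H\,\delta a=\delta(pZ)-\bar a\,\delta H$. If $H(x_0)\ne0$, then $x_0>0$, and Lemma 3.3 contradicts (R). Hence $H(x_0)=0$.

*Step 1. On some interval $\mathcal I=(x_0,x_0+\epsilon)$, neither $F\wedge\bar Z$ nor $\boldsymbol\kappa\wedge\bar Z$ vanishes.*

If $x_0=0$, then $\boldsymbol\kappa\wedge Z(0)\ne0$, and $F\wedge\bar Z=-\nu F_1\bar z_\Delta-F_\Delta\bar Z_1\sim-F_\Delta$.

Let $x_0>0$. Then $F_1F_2\ne0$ at $x_0$ by Lemma 3.2, and $F'=KF+pZ$ there. Since $\bar Z'=-\nu\bar pF$,
$$(F\wedge\bar Z)'=F'\wedge\bar Z,\qquad(\boldsymbol\kappa\wedge\bar Z)'=-\nu\bar p\,\boldsymbol\kappa\wedge F .\tag{4.3}$$

Suppose first that $Z(x_0)\ne0$. We show that a zero of either function at $x_0$ is simple. If $F\wedge Z=0$ there, the first derivative in (4.3) is a non-zero multiple of $KF\wedge F$. If $\boldsymbol\kappa\wedge Z=0$ there, then $Z$ is a non-zero multiple of $\boldsymbol\kappa$, and (4.2) gives $\nu p\,F\wedge Z=-KZ\wedge Z\ne0$. So the second derivative in (4.3) is non-zero.

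Suppose next that $Z(x_0)=0$. Then $\boldsymbol\kappa=\nu pF$ at $x_0$ by (4.2). In particular $\nu p(x_0)\ne0$, $\bar Z'(x_0)=-\boldsymbol\kappa$, and $c_0:=KF(x_0)\wedge\boldsymbol\kappa\ne0$. The derivatives in (4.3) are asymptotic to $-c_0(x-x_0)$ and $\nu p(x_0)c_0(x-x_0)$, respectively. This proves Step 1.

*Step 2. Two regimes.* Taking differences in (3.7) gives
$$\bar H_i\,\delta H_j+\bar H_j\,\delta H_i+\bar Z_i\,\delta z_j+\bar Z_j\,\delta z_i=0 .\tag{4.4}$$
Put $\chi=\delta H\wedge\bar Z$. Evaluating the quadratic form (4.4) at a vector orthogonal to $\bar Z$ yields
$$(\bar H\wedge\bar Z)\,\chi=0 .\tag{4.5}$$

On a subinterval of $\mathcal I$ where $\bar H\wedge\bar Z=0$, write $\bar H=\tau\bar Z$. Differentiating gives $-\bar aF=\tau'\bar Z-\tau\nu\bar pF$, so $\tau$ is constant by Step 1. Then (4.4) and one more differentiation give
$$\bar H=\tau\bar Z,\qquad\delta z=-\tau\,\delta H,\qquad\delta p=\tau\,\delta a .\tag{A}$$
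In the same way, on a subinterval where $\chi=0$ there is a constant $\beta$ with
$$\delta H=\beta\bar Z,\qquad\delta z=-\beta\bar H,\qquad\delta a=\beta\nu\bar p,\qquad\delta p=\beta\bar a .\tag{B}$$

*Step 3. We have $\chi\,\delta p=0$ on $\mathcal I$.*

Suppose that $\chi\,\delta p\ne0$ at $x_2\in\mathcal I$. By (4.5), (A) holds near $x_2$, with $\tau\ne0$. Let $x_1\ge x_0$ be minimal such that $\bar H\wedge\bar Z=0$ on $(x_1,x_2]$. Then (A) holds on this interval with the same $\tau$, so $|\delta a|\le Cy^*$ there. By (R), $x_1>x_0$.

By minimality and (4.5), $\chi$ has zeros arbitrarily close to $x_1$ on its left. Hence $\chi(x_1)=\chi'(x_1)=0$.

Take differences in (3.6), form the wedge product with $\bar Z$, and use (A). On $[x_1,x_2]$ this gives
$$\tau\,\delta a\,F\wedge\bar Z=(\bar p_*+\tau\nu\bar m)\chi-\tau\,(K\delta H)\wedge\bar Z .\tag{4.6}$$
At $x_1$ we have $\delta H=\beta\bar Z$ for some $\beta$. With (A), it follows that $H,\tilde H,Z,\tilde Z$ are all multiples of $\bar Z$ there. Using first (4.6), and then the average of (4.2) over the two pairs, we find at $x_1$ that
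$$0=\chi'=-\delta a\,F\wedge\bar Z-\nu\bar p\,\delta H\wedge F=\beta\,(K\bar Z+\nu\bar pF)\wedge\bar Z=\beta\,\boldsymbol\kappa\wedge\bar Z .$$
By Step 1, $\beta=0$, so $\delta H(x_1)=0$. By (4.6), $|\delta H'|=|\delta a||F|\le C|\delta H|$ on $[x_1,x_2]$. Hence $\delta H(x_2)=0$, which contradicts $\chi(x_2)\ne0$.

*Step 4. Conclusion.* By Lemma 3.3 and $p_*>0$, we may shrink $\mathcal I$ so that $\delta p\ne0$ at each of its record points. By Step 3, (B) holds near each such point, with $\beta\ne0$.

If $Z(x_0)\ne0$, then (B) gives $|\delta a|\le C|\delta H|\le Cy^*$ at the record points near $x_0$. This contradicts (R).

If $Z(x_0)=0$, then $x_0>0$, and by Step 1 we may assume that $\nu\bar p\ne0$ on $\mathcal I$. By (B), $y'\ne0$ at every record point. For $x\in\mathcal I$, the maximum of $|y|$ over $[x_0,x]$ is therefore not attained in the interior. So every point of $\mathcal I$ is a record point, and (B) holds on $\mathcal I$ with a single $\beta\ne0$. Then $\delta a(x_0+)=\beta\nu p(x_0)\ne0$, which contradicts the continuity of $\delta a$ at $x_0$. ∎

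*Proof of Theorem 2.5.* Part 1 follows from Lemma 4.2, Proposition 4.3 and Lemma 3.1.

Independence gives $[M,W]=0$, so (2.1) yields
$$[S,X^j]_t=\sum_i\int_0^t\gamma_i\,d[X^i,X^j].\tag{4.7}$$
Covariations of semimartingales are given almost surely by a function of the path which does not depend on the law [14]. By Assumption 2.1, $\gamma$ is the only Lipschitz solution of (4.7). By (3.9), $\lambda^\star/\lambda=\lim_{x\downarrow0}2\gamma_1(T-x)/x$. The path therefore determines $F_1$ and $F_2$, and part 2 follows from part 1.

If the triples in part 3 differ, so do the functions $\gamma$. The identity (4.7) for the first choice then holds almost surely under one law and fails almost surely under the other. If the triples agree, then $\delta S=\delta V$ is a function of $W$ with values in $\mathcal H$. This is the Cameron–Martin space of (2.2), so the two conditional laws of $S$ given $W$ are equivalent. ∎

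**Remark 4.4.** Continuity of the kernels across $x_0$ was used only when $Z(x_0)=0$, which is impossible for $\nu=0$. For a risk-neutral agent the theorem therefore allows finitely many jumps, and so covers the piecewise constant estimates of [18].

## 5 Proof of Theorem 2.7

We drop the index of the single factor.

*Part 1.* By Lemma 3.4, $a\ge0$, $p\le1$ and $F$ is increasing. Since $g(0+)>0$ and $\Phi_g(0)=0$, we have $a\ge c$ near $0$. Hence
$$H<0,\qquad cx^2\le|H|\le Cx^{3/2}\qquad\text{on }(0,T].$$
We look for a coefficient $\tilde a=a+y'$ with $y(0)=0$. Put $\eta=\int_0^xFy'$. The functions $\tilde p=pe^{-y}$, $\tilde F=F$ and $\tilde H=H-\eta$ solve (3.4) with coefficient $\tilde a$ exactly when
$$(|H|+\eta)\,y'=p(1-e^{-y})-a\eta .\tag{5.1}$$

Choose $x_1<T$ such that $p\ge9/10$ and $aF\le1/10$ on $(0,x_1]$. Let $\mathcal C$ be the set of continuous maps $\omega:(0,x_1]\to[1/2,1]$, with the topology of locally uniform convergence. For $\omega\in\mathcal C$, define
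$$y(x)=\varepsilon\exp\Big(-\int_x^{x_1}\frac\omega{|H|}\Big),\qquad\mathcal T\omega=\frac{p(1-e^{-y})-a\eta}{y\,(1+\eta/|H|)} .$$
Then $y$ is increasing, $y\le C\varepsilon e^{-c/\sqrt x}$ and $0\le\eta\le Fy$. In particular $\eta/|H|\le C\varepsilon$. So $\mathcal T$ maps $\mathcal C$ into itself when $\varepsilon$ is small.

Since $\eta=Fy-\int_0^xF'y$, the map $\mathcal T$ is continuous and its image is locally equicontinuous. By the Schauder–Tychonoff theorem it has a fixed point. The corresponding $y$ solves (5.1) on $(0,x_1]$, with $y(x_1)=\varepsilon$.

On $[x_1,T]$, (5.1) and $\eta'=Fy'$ form a regular system near its zero solution. For small $\varepsilon$ our solution therefore extends to $T$, and, after decreasing $c$,
$$|y'(x)|\le C\varepsilon e^{-c/\sqrt x}\qquad\text{on }(0,T].\tag{5.2}$$

It remains to find a kernel with coefficient $\tilde a$. Consider the map $e\mapsto y'+\Phi_{g+e}-\Phi_g$ on $C[0,T]$, with the norm $\sup_x\exp(-\Lambda x)|e(x)|$. For $e$ in a fixed small uniform ball, the pairs $(g+e,0)$ are uniformly admissible. There the map has Lipschitz constant $C/\sqrt{2\Lambda}$ by (3.3). Choose $\Lambda$ to make this at most $1/2$, and then take $\varepsilon$ small. The map is then a contraction of the ball of radius $2\|y'\|_\infty$.

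Its fixed point $e$ gives an admissible kernel $g_\varepsilon=g+e$ with coefficient $\tilde a$. By uniqueness for (3.4), its response curve is $F$. The kernels are distinct because $y(x_1)=\varepsilon$. The bound on $g_\varepsilon-g$ follows from (3.3) and (5.2). Equivalence of the laws follows as in Theorem 2.5.

*Part 2.* Suppose that $\delta g\sim c_0x^\beta$ with $c_0\ne0$. Then $\beta>-1/2$, and (3.3) gives $\delta a\sim c_0x^\beta$. By Lemma 3.3 with $x_0=0$, $\delta p\sim-c_0x^{\beta+1}/(\beta+1)$. Thus $\delta z=\int_0^xF\,\delta p$ has exact order $x^{\beta+3}$, which contradicts Lemma 4.1. ∎

## 6 Proof of Theorem 2.8

Part 1 follows from Lemma 3.4, the equation $H_\Delta'=-aF_\Delta$ and Lemma 3.1. For part 2, all constants are uniform over $\mathcal K_{\alpha,L}$, and $n$ is large. Put
$$h=n^{-1/(5-2\alpha)},\qquad r=h^{1/2-\alpha}.$$
Then $r$ is the claimed rate, and $r\ge n^{-1/10}$.

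### 6.1 The upper bound

Let $\Delta_j$ denote the increment over the $j$-th sampling interval. For $\psi\in L^2(0,T)$, let $\psi_{ij}$ be the average of $2e^{\kappa_i(T-t)}\psi(T-t)$ over that interval, and set
$$Y_i(\psi)=\sum_{j=1}^n\psi_{ij}\,\Delta_jS\,\Delta_jX^i .$$

**Lemma 6.1.** $\mathbb E|Y_i(\psi)-\langle\psi,F_i\rangle_T|^2\le C\|\psi\|_T^2/n$.

*Proof.* We have $\sum_j\psi_{ij}^2\le Cn\|\psi\|_T^2$. First replace $S$ by $S-V$ and $X$ by $W$. The products of increments are then independent, with variances $O(n^{-2})$. Their means are the integrals of $\gamma_i$ over the sampling intervals. The variance of the sum is thus at most $C\|\psi\|_T^2/n$. Its bias is at most $C\|\psi\|_T/n$, since $\gamma_i$ is Lipschitz.

Let $e_j^2$ be the expected integral of $|V'|^2+|X|^2$ over the $j$-th interval, so that $\sum_je_j^2\le C$. All increments are Gaussian, so their $L^4$ and $L^2$ norms are comparable. The replacement therefore changes the $j$-th product by at most $Ce_j/n$ in $L^2(\mathbb P)$. Summing and applying the Cauchy–Schwarz inequality completes the proof. ∎

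Put $b=n^{-1/160}$ and $\vartheta=(1-2\alpha)/160$, and fix an integer $\ell\ge1/\vartheta$. Choose $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\ell-1$. Let $\varphi_{x,w}(s)=w^{-1}\varphi((x-s)/w)$. Bernstein's theorem gives $|g^{(\ell)}(t)|\le Ct^{-\ell}g(t/2)$, so
$$|g(x)-\langle\varphi_{x,w},g\rangle_T|\le C(w/x)^\ell x^{-\alpha}\qquad\text{for }w\le x/2 .\tag{6.1}$$
For $x\in[h,b]$, let
$$w(x)=\frac x2\Big(\frac hx\Big)^\vartheta,\qquad\psi_x=-\varphi_{x,w(x)}''-\kappa_1\varphi_{x,w(x)}' .$$
Divide $[0,T]$ into $\lceil n^{1/4}\rceil$ equal intervals $I_l$. For a pair $U=(U_1,U_2)$ of linear functionals, define the seminorm
$$\mathcal N(U)=\frac1r\Big(\int_h^bU_1(\psi_x)^2dx\Big)^{1/2}+n^{1/4}\max_{i,l}\frac{|U_i(\mathbf 1_{I_l})|}{|I_l|}.$$
Functions act as functionals by integration. Since $\|\psi_x\|_T^2\le Cw(x)^{-5}$, we have $n^{-1}\int_h^b\|\psi_x\|_T^2dx\le Cn^{-1}h^{-4}=Cr^2$. Bounding the squared maximum by a sum, we obtain from Lemma 6.1 that
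$$\mathbb E\,\mathcal N(Y-F)\le C .\tag{6.2}$$

**Lemma 6.2.** *For any two elements of $\mathcal K_{\alpha,L}$, $\|\delta g\|_T\le Cr\,(1+\mathcal N(\delta F))$.*

*Proof.* By Gronwall's lemma, it suffices to prove
$$|\delta g(x)|\le e(x)+C\|\delta g\|_x,\qquad\text{with }\|e\|_T\le Cr(1+\mathcal N(\delta F)).\tag{6.3}$$
On $(0,h)$ we take $e(x)=Lx^{-\alpha}$.

*The range $h\le x\le b$.* By (3.1), $F_1=f_1-g*f_1+R$, where $R(x)=\langle k_x,(\mathrm{id}-\mathbf D_x^{-1})f_1\rangle_x$. We have
$$\|k_x\|_x\le Cx^{1/2-\alpha},\qquad\|\mathrm{id}-\mathbf D_x^{-1}\|\le Cx^{1-\alpha},\qquad\|f_1\|_x\le Cx^{3/2}.$$
With the bounds in the proof of Lemma 3.1, this gives $|\delta R(x)|\le Cx^{5/2-\alpha}\|\delta g\|_x$. Since $(g*f_1)''-\kappa_1(g*f_1)'=g$,
$$\langle\varphi_{x,w(x)},\delta g\rangle_T=\langle\psi_x,\delta F_1-\delta R\rangle_T .$$
Moreover,
$$\|\psi_x\|_{L^1}\,x^{5/2-\alpha}\le Ch^{-2\vartheta}b^{1/2-\alpha}\le Cn^{\vartheta/2}n^{-\vartheta/2}=C .$$
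By (6.1), therefore,
$$|\delta g(x)|\le|\langle\psi_x,\delta F_1\rangle_T|+C(h/x)\,x^{-\alpha}+C\|\delta g\|_x .$$
The first two terms have $L^2(h,b)$ norms at most $r\mathcal N(\delta F)$ and $Cr$.

*The range $b\le x\le T$.* Let $\epsilon=\max_i\|\delta F_i\|_\infty$. The curves are uniformly Lipschitz, so $\epsilon\le C$ and $\epsilon\le Cn^{-1/4}(1+\mathcal N(\delta F))$. By Lemma 3.4, $|\delta H_\Delta|\le|\delta\Omega|^{1/2}\le C\sqrt\epsilon$. Hence
$$\int_0^x\bar F_\Delta\,\delta a=-\delta H_\Delta(x)-\int_0^x\bar a\,\delta F_\Delta=O(\sqrt\epsilon)$$
uniformly on $[0,T]$. Take $w=b^2$. On the support of $\varphi_{x,w}$ we have $\bar F_\Delta\ge cb^2$, so $\|(\varphi_{x,w}/\bar F_\Delta)'\|_{L^1}\le Cb^{-4}$. Integration by parts gives
$$|\langle\varphi_{x,w},\delta a\rangle_T|\le Cb^{-4}\sqrt\epsilon\le Cn^{-1/10}(1+\mathcal N(\delta F)).$$
The error in (6.1) is at most $Cb^{\ell-1}\le Cr$. Now (3.3) yields (6.3). ∎

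Fix an $L^2$-dense sequence among the kernels $g$ of the class. Let $\hat g$ be its first member whose curves $\hat F$ bring $\mathcal N(Y-\hat F)$ within one of the infimum over the sequence. By (3.3), the curves depend continuously on the kernel, so
$$\mathcal N(\hat F-F)\le2\mathcal N(Y-F)+1 .$$
Lemma 6.2 and (6.2) give $\mathbb E\|\hat g-g\|_T\le Cr$.

### 6.2 The lower bound

Take $\varrho=0$. For $\xi$ in the unit sphere of $\mathbb R^4$, let
$$g_\xi(t)=\frac L8h^{-\alpha}\sum_{j=1}^4(1+\xi_j)e^{-jt/h}.$$
This kernel is completely monotone, and $g_\xi(t)\le Lh^{-\alpha}e^{-t/h}\le Lt^{-\alpha}$. The map $\xi\mapsto(p,F_1,F_2)(T)\in\mathbb R^3$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some $\xi$ and $-\xi$. We compare these two kernels. Linear independence of the exponentials and scaling give $\|\delta g\|_T\ge cr$.

Both kernels satisfy $0\le a\le g$ by Lemma 3.4. Consequently,
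$$|p(x)-p(T)|\le Ch^{1-\alpha}e^{-x/h},\qquad|H_i|\le C\int_0^Tsg(s)\,ds\le Ch^{2-\alpha}.$$
Since $\delta p(T)=0$, (3.4) gives $|\delta F_i'-\kappa_i\delta F_i|\le Ch^{1-\alpha}e^{-x/h}$. Integrating backwards from $\delta F_i(T)=0$, we get
$$|\delta F_i(x)|\le Ch^{2-\alpha}e^{-x/h},\qquad\|\delta F_i\|_T^2\le Ch^{5-2\alpha}=C/n .$$

Give the observer the whole path of $W$ as well. Conditionally on $W$, the variables $S_0,\Delta_1S,\dots,\Delta_nS$ are independent and Gaussian, with variances that do not depend on the kernel. By (2.1), the Kullback–Leibler divergence between the two experiments is
$$\frac1{2\sigma^2}\mathbb E\Big[(\delta S_0)^2+\frac nT\sum_j(\Delta_j\delta S)^2\Big]\le C\Big(n\sum_i\|\delta F_i\|_T^2+\mathbb E\|\delta V\|_{\mathcal H}^2\Big)\le C .$$
Every test between two laws at divergence at most $C$ errs with probability at least $e^{-C}/4$ under one of them [20, Theorem 2.2]. Every estimator therefore has risk at least $e^{-C}\|\delta g\|_T/8\ge cr$ at one of the two kernels. ∎
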